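# Short-sighted stochastic shortest path problems can be provably harder than the problems they relax

Claude

*Autonomous unpublished manuscript*

**Keywords:** Probabilistic planning; Stochastic Shortest Path Problems; Computational complexity

## Abstract

A depth-$t$ short-sighted Stochastic Shortest Path Problem (SSP), introduced by Trevizan and Veloso, keeps only the states within $t$ actions of the current state. Its optimal value lies between the $t$-look-ahead value and the optimal value of the original SSP. We show that the middle one of these three numbers can be intractable while the outer two are trivial. Our instances are products of independent Markov chains with unit costs, no dead ends and the zero heuristic, in which every policy is optimal for the original SSP. For such products, described with $N$ bits, we prove that (i) comparing the short-sighted value exactly with a given integer is EXPTIME-complete when $t$ is part of the input; (ii) for every large fixed $t$, this comparison requires time $N^{t-O(\log t)}$ on deterministic multitape Turing machines, with no complexity assumption, while the short-sighted SSP has $O(N^t)$ states; and (iii) approximating the value to inverse-polynomial precision is PSPACE-hard when $t$ is part of the input. For general factored SSPs with avoidable dead ends and large fixed $t$, every admissible bound that is at least a constant fraction of the short-sighted value requires time $N^{t-O(1)}$ in the same machine model.

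## 1. Introduction

Stochastic Shortest Path Problems (SSPs) model an agent that must reach a goal at minimum expected cost using actions with random outcomes. Planning problems describe their SSPs compactly, so the state space is usually too large to list. This article asks how much computation can be saved by cutting the state space off at a given depth.

Trevizan and Veloso [21] formalized this cut as the depth-based short-sighted SSP. Their planner SSiPP repeatedly builds one around the current state and passes it to an optimal solver. They prove that its value is an admissible bound at least as tight as look-ahead of the same depth. As ways to lower the cost of each call, they propose trying other solvers and pruning the generated subproblems.

If the description has $N$ bits and lists the outcomes of each action, then the depth-$t$ subproblem has $O(N^t)$ states. One might hope that a good solver needs far fewer steps than this, particularly when the original problem has a simple structure.

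We show that this fails in the worst case, even for a very simple structure. In a *chain product*, each action advances one of several independent Markov chains, and the goal is to bring all of them to their targets. The order of the actions is irrelevant, so every policy is optimal. The depth cut couples the chains, because the subproblem ends when their distances from their initial states sum to $t$. We prove that this single sum can enforce an arbitrary computation.

It follows that solving the subproblem exactly is EXPTIME-complete, and that for large fixed $t$ it requires time $N^{t-O(\log t)}$ on deterministic multitape Turing machines. The second bound is unconditional. It covers every exact solver and pruning method in that model, and it matches the bound on the number of states up to a factor $N^{O(\log t)}$. We also prove that computing admissible $\epsilon$-consistent solutions, as is done in practice, is PSPACE-hard for inverse-polynomial $\epsilon$. Finally, for general factored SSPs, a similar unconditional bound holds for every admissible heuristic that dominates the short-sighted value.

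Section 2 gives the background and related work. Section 3 introduces chain products and the central construction. Section 4 proves the lower bounds for them, and Section 5 treats dominating heuristics. Section 6 concludes.

## 2. Background and related work

We first fix the notation and the results we use (Section 2.1) and then discuss earlier work (Section 2.2).

### 2.1. Short-sighted stochastic shortest path problems

An SSP $\mathbb S$ has finitely many states, an initial state $s_0$, goal states, and actions with positive costs and random outcomes. We write $V^*$ for its optimal value function and $B$ for its Bellman operator. A *dead end* is a state from which no goal is reachable; its value is infinite. Dead ends occur only in Section 5.

Value functions are nonnegative and vanish on goals. A value function $V$ is *admissible* if $V\le V^*$ and *monotonic* if $V\le BV$. It is *$\epsilon$-consistent* if $|V-BV|\le\epsilon$ on all states that its greedy policy can reach from $s_0$. Let $\delta(s,s')$ be the least number of actions that lead from $s$ to $s'$ with positive probability.

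**Definition 1** *(Short-sighted SSP [21]).* Given a heuristic $H$, the SSP $\mathbb S_{s_0,t}$ is the restriction of $\mathbb S$ to the states $s$ with $\delta(s_0,s)\le t$. Every non-goal state $s$ at distance exactly $t$ becomes an artificial goal with terminal cost $H(s)$. We write $V_t$ for the optimal value of $\mathbb S_{s_0,t}$ at $s_0$.

If there are no dead ends and $H$ is admissible and monotonic, then [21, Theorem 4]

$$(B^tH)(s_0)\;\le\;V_t\;\le\;V^*(s_0).\tag{1}$$

Throughout this article $H=0$. Running times refer to deterministic multitape Turing machines. We use three classical results.

- **Time hierarchy** [9]. For every integer $a\ge1$, some binary language is decidable in time $O(n^{a+1})$ but not in time $O(n^a)$.
- **Universal simulation** [9]. One fixed machine simulates any given machine $M$ of running time $T\ge n$ in time $O(T\log T)$, with a constant depending on $M$.
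- **IP = PSPACE** [19]. Every language in PSPACE has a polynomial-time public-coin verifier whose maximum acceptance probability is $1$ on members and at most $1/2$ on nonmembers.

### 2.2. Related work

Other work on short-sightedness changes the shape of the subproblem [20] or uses it only for labeling [17]. Efroni et al. [7] show that deeper look-ahead improves the regret bound of real-time dynamic programming, with a cost per step linear in the number of states within the look-ahead. We know of no earlier lower bound, in terms of $t$, on the time needed to solve a short-sighted SSP.

Propositional probabilistic planning is EXPTIME-complete, and PSPACE-complete for polynomial horizons [11,12]. Short-sighted SSPs inherit the first result when $t$ is so large that nothing is cut. In our instances the original problem is easy and the cut creates all of the difficulty.

Choosing which of several independent chains to advance is a classical bandit problem. An index policy is optimal if play stops when one chain reaches its target [6], and there are approximation algorithms for several extensions [8,10]. PSPACE-hardness is known for *restless* bandits, whose unplayed chains also move [16,22]. Our unplayed chains stay still. The closest idea to ours is due to Dean et al. [5], who obtain PSPACE-hardness from the task of filling a stochastic knapsack exactly. Their item sizes are long binary numbers. Our sizes are graph distances, and our capacity $t$ can be a constant.

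Deriving unconditional polynomial lower bounds from the time hierarchy goes back to Adachi et al. [1], who obtained an exponent of about $k/4$ for a game with $k$ pebbles. Berkholz [2] obtained about $k/12$ for $k$-consistency, and a recent preprint [14] obtains $\Omega(k)$ for Weisfeiler–Leman equivalence. We follow this method and obtain leading coefficient $1$ for our problem. To do so, we combine the claim-checking game of Chandra et al. [3] with the multiscale view of a tape from [9,18]. Our game machines are games against nature [15], and the simulation of tapes by counters is standard [13].

## 3. Chain products and signal networks

**Definition 2** *(Chain product).* Take finite Markov chains $M_1,\dots,M_K$, each with an initial state and a target state that is reachable from all of its states. Their product is the SSP whose states are the $K$-tuples of chain states. Action $i$ is applicable when $M_i$ is not at its target. It costs $1$ and makes one transition of $M_i$. The goal is the tuple of targets. The input lists the transitions of each chain, with rational probabilities, and $N$ is its length in bits.

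**Proposition 1.** *In a chain product:*

1. *every policy is proper and optimal, and $V^*(s_0)$ is computable in polynomial time;*
2. *$\delta(s_0,s)$ is the sum of the distances within the chains, and $(B^tH)(s_0)=t$ if the goal is at distance at least $t$;*
3. *$\mathbb S_{s_0,t}$ has $O(N^t)$ states, and $V_t$ is computable in time $\min\{N^{O(t)},2^{O(N)}\}$.*

**Proof.** Under every policy, the total cost is the sum of the hitting times of the $K$ targets. Their expectations solve $K$ explicit linear systems. Item 2 holds because each action costs $1$ and moves one chain. For item 3, there are at most $2^N$ states, each has at most $N$ successors, and an explicit SSP can be solved by linear programming. □

The following example shows how the cut couples the chains.

**Example 1.** For $w\ge1$, let $M(w)$ be a path on $0,1,\dots,w+1$. It advances with probability $1/(w+1)$ from state $0$, with probability $1/(2t+1)$ from state $w$, and with probability $1$ in between. When it does not advance, it stays. Reaching state $j\in\{1,\dots,w\}$ costs $w+j$ in expectation. This is at least $2j$, with equality only for $j=w$. Hence, for the product of $M(w_1),\dots,M(w_K)$ with $\sum_i w_i\ge t$, we have $V_t\ge2t$, with equality exactly when some of the $w_i$ sum to $t$.

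In this example the sum is tested once. We shall test it at a random time, which forces the planner to keep it correct at every step. The next definition describes the behavior that can be enforced in this way.

**Definition 3** *(Signal network).* A signal network has finitely many components, each with a finite set of *positions*. A position $x$ has a *signal* $\sigma(x)\in\mathbb N$, a *guard* $g(x)\in\mathbb N$, and a distribution $\mu_x$ over the positions of its component. Positions with signal $0$ are *idle*. Each component is declared either *plain*, with exactly one idle position, or *wide*, with at least one. Every position must be reachable from an idle position by transitions that strictly increase the signal.

A *configuration* gives one position for each component. It is *initial* if all these positions are idle. A component at position $x$ is *enabled* if the signals of the other components sum to $g(x)$. In one step, a controller picks an enabled component, which moves according to $\mu_x$. A configuration is *stuck* if no component is enabled.

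An integer $D\ge1$ is a *bound* for the network if it bounds all signals, all guards, and the total signal of every configuration reachable from an initial one.

**Definition 4** *(Safety).* A network is *safe* if, from every initial configuration, some strategy never gets stuck. It is *$(T,p)$-unsafe* if, from every initial configuration, every strategy gets stuck within $T$ steps with probability at least $p$.

**Theorem 2.** *Let a signal network have $k$ wide components and bound $D$. Let $L\ge6D$ be an integer, and put $t=k+L$ and $\eta=3D/L$. In time polynomial in $t$ and the size of the network, one can build a chain product, with $O(t)$ transitions per transition of the network, such that $(B^tH)(s_0)=t$ and:*

1. *if the network is safe, then $V_t=2t-k$;*
2. *if it is $(T,p)$-unsafe, then $V_t\ge 2t-k+p\,\eta^2(1-\eta)^T$.*

**Proof.** *Construction.* We build one chain per component. Let $\kappa=1$ if the component is wide and $\kappa=0$ otherwise. Every chain state $y$ has a *level* $h(y)$ and a *weight* $w(y)\ge h(y)$. The *main states* have weight equal to their level:

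| Main state | Level |
|---|---|
| each position $x$ | $\kappa+\sigma(x)$ |
| an *audit state* $x^\dagger$ for each position $x$ | $\kappa+L-g(x)$ |
| the target | $t+1$ |

A move from a main state $y$ to a main state $y'$ is a direct transition if $h(y')\le h(y)+1$. Otherwise it enters a private *ramp*. This is a deterministic path to $y'$ through new states of levels $h(y)+1,\dots,h(y')-1$, all of weight $h(y')$.

When a position $x$ *fires*, it moves to $x^\dagger$ with probability $\eta$, and we say that the chain is *audited*. Otherwise it moves to a position drawn from $\mu_x$. When an audit state fires, it moves to the target.

Put $\varphi=h+w$, and let $\Delta(y)$ be the expected increase of $\varphi$ in the single transition in which $y$ fires. At a position, an audit raises $\varphi$ by at least $L-2D$, and any other outcome lowers it by at most $2D$. Thus
$$\Delta(x)\ge\eta(L-2D)-(1-\eta)2D=D\ge1 .$$
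Audit states have level at most $t$, so $\Delta(x^\dagger)\ge2$. At a position or audit state $y$, the chain fires with probability $1/\Delta(y)$ and otherwise stays at $y$.

A plain chain starts at its idle position. A wide chain starts at an extra *entry state* of level $0$ and weight $1$, which leads to a uniformly random idle position. The target is reachable from every state.

*Distances.* Each chain starts at level $0$, and no transition raises the level by more than one. By the reachability condition in Definition 3, every chain state is reached by a path that raises the level at each transition. So level equals distance.

Extend $h$, $w$ and $\varphi$ to tuples by summation. The goal has level greater than $t$. Hence $(B^tH)(s_0)=t$, and a run of $\mathbb S_{s_0,t}$ ends exactly when $h$ first equals $t$.

*Cost.* Every action raises $\varphi$ by exactly $1$ in expectation. The function $\varphi$ is bounded, and runs have finite expected length by Proposition 1. By optional stopping, every policy started at a state $s$ of $\mathbb S_{s_0,t}$ satisfies

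$$E[\text{cost}]=2t-\varphi(s)+E[w_{\rm end}-t],\tag{2}$$

where $w_{\rm end}$ is the final weight. The *overshoot* $w_{\rm end}-t$ is a nonnegative integer, and $\varphi(s_0)=k$.

For the analysis, draw the outcomes of the entry states in advance and condition on them. Before the first audit, each chain occupies a position or is heading for one. These positions form a configuration $z$, which is initial at the start. Both $z$ and $w$ change only at firings, and $w$ equals $k$ plus the total signal of $z$. If $z$ is reachable in the network, then $h\le w\le k+D<t$, so the run cannot end before another firing. If the first audit happens to chain $i$ at position $z_i$, then the weight becomes

$$w=t+\sum_{j\ne i}\sigma(z_j)-g(z_i).\tag{3}$$

This equals $t$ exactly when component $i$ is enabled.

*Safe networks.* Use the following policy. If some chain is not in a main state, advance it. Otherwise advance the chain selected by a safe strategy until it fires. Only enabled components fire, so the first audit gives $w=t$ by (3). The audited chain then climbs its ramp, and the run ends with $h=w=t$. By (2), $V_t=2t-k$.

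*Unsafe networks.* Fix any policy. We prove two claims about moments at which no chain has been audited and $z$ is reachable in the network.

**Claim A.** If a component that is not enabled fires, then the overshoot is positive with probability at least $\eta^2$.

With probability $\eta$ the chain is audited, and then $w\ne t$ by (3). There are three cases.

- No further firing occurs. Then $w_{\rm end}\neq t$, so the overshoot is positive.
- The audited chain fires next. Then its own weight is $t+1$ from that point on.
- Another chain fires next. With probability $\eta$ it is audited too, and from then on $w\ge k+2(L-D)>t$.

This proves Claim A. Now let $F_r(z)$ be the least probability, over strategies for the network, of getting stuck within $r$ steps from $z$.

**Claim B.** For every $r\ge0$, the overshoot is positive with probability at least $\eta^2(1-\eta)^rF_r(z)$.

We use induction on $r$. Another firing occurs almost surely, and we condition on the component that makes it. If that component is not enabled, Claim A applies. If it is enabled, then $z$ is not stuck and $F_0(z)=0$, which settles $r=0$. For $r\ge1$, with probability $1-\eta$ there is no audit and the network makes a legal step to a random configuration $z'$. Since $E[F_{r-1}(z')]\ge F_r(z)$, the induction hypothesis gives the claim.

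Claim B at the start of the run, with $r=T$, and (2) prove item 2. □

## 4. Lower bounds for short-sighted SSPs

By Theorem 2, each wide component adds only $1$ to the depth, however many positions it has. Plain components add nothing, and communication adds $O(D)$. We therefore store data in wide components, put the program in plain components, and keep the signals small.

### 4.1. Computing with signal networks

A component cannot branch on the signals it sees; it can only wait for its guard. We first show that this suffices to run the following programs.

**Definition 5** *(Ring program).* A ring program has $k$ *rings*, which are cyclic words with one pointer each, and a finite set of *nodes* with an initial node $q_0$. An *instruction* $(q,j,a,\nu)$ is executable at node $q$ if the pointer of ring $j$ is on the symbol $a$. It advances that pointer by one cell and draws the next node from $\nu$, which is uniform on one or two nodes other than $q$.

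In each step the controller picks an executable instruction, and it is stuck if there is none. The initial configurations have node $q_0$ and arbitrary pointers. Safety is defined as in Definition 4.

**Lemma 3.** *Let a ring program have $k$ rings, at most $2^\ell$ nodes, and at most $2^\ell$ pairs $(j,a)$ of a ring and a symbol, where $\ell\ge1$. In polynomial time one can build a signal network with $k$ wide components, bound $D=12\ell+1$, and $O(\ell)$ transitions per instruction and per ring cell. If the program is safe, so is the network. If the program is $(T,p)$-unsafe, the network is $(1+(T+1)(4\ell+3),\,p)$-unsafe.*

**Proof.** Give the pairs $(j,a)$ distinct codes $u=(u_1,\dots,u_\ell)$ with $u_r\in\{2\ell+4r-2,\,2\ell+4r\}$. Put $f=6\ell+2$. Give the nodes distinct codes with $u_r\in\{6\ell+4r,\,6\ell+4r+2\}$. All these numbers are even. We identify pairs and nodes with their codes.

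Write $[g\to s]$ for a step from a position with guard $g$ to a position with signal $s$. Define the sequences
$$\mathrm{Listen}(u)=[u_1\to1]\,[u_2\to3]\cdots[u_\ell\to2\ell-1],$$
$$\mathrm{Say}(u)=[0\to u_1]\,[1\to u_2]\cdots[2\ell-3\to u_\ell].$$
The network has the following components.

- A plain *starter* runs the cycle $\mathrm{Say}(q_0)\,[2\ell-1\to0]$.
- For each instruction $(q,j,a,\nu)$, a plain component runs the cycle
$$\mathrm{Listen}(q)\ \ \mathrm{Say}(j,a)\ \ [2\ell-1\to f]\ \ \mathrm{Say}(q')\ \ [2\ell-1\to0].$$
The node $q'$ is drawn from $\nu$ in the first step of $\mathrm{Say}(q')$, and each outcome has its own branch.
- For each ring $j$, a wide component has one idle position per cell. From a cell with symbol $a$, it runs $\mathrm{Listen}(j,a)\,[f\to0]$ and arrives at the idle position of the next cell.

In each component the signal increases strictly until it returns to $0$, as Definition 3 requires. The guard of an idle position is $0$ or the first entry of a code. In particular, it is even and different from $f$.

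Suppose that one component, the speaker, has just made the first step of $\mathrm{Say}(u)$ and that all others are idle. The enabled components are those about to run $\mathrm{Listen}(v)$ for a code $v$ with $v_1=u_1$. Once one of them moves, the total signal is odd for as long as this listener's signal is odd, so no idle component can interfere. The two active components must alternate. The listener's signal $2r-1$ enables only the speaker. The speaker's next signal $u_{r+1}$ enables only the listener, and only if $v_{r+1}=u_{r+1}$. The network therefore gets stuck unless $v=u$.

Call such a configuration a *$q$-configuration* if $u$ is the code of the node $q$. In an initial configuration only the starter is enabled, and its step gives a $q_0$-configuration. From a $q$-configuration, every continuation that does not get stuck has the following form.

1. The component of some instruction $(q,j,a,\nu)$ listens to the whole code, and the speaker becomes idle. Every instruction at $q$ is available, because an instruction never leads back to its own node.
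2. The total signal is now $2\ell-1$. Only the chosen component is enabled, and it starts $\mathrm{Say}(j,a)$.
3. Ring $j$ listens to the whole code. This is possible exactly when its pointer is on $a$.
4. The instruction component signals $f$, and the ring moves to its next idle position.
5. The total signal is now $f$. Only the instruction component is enabled, and its step gives a $q'$-configuration with $q'$ drawn from $\nu$.

This takes $4\ell+3$ steps and executes one instruction. Every executable instruction can be chosen, and every other attempt gets stuck within that many steps. Both statements about safety follow. At most one speaker and one listener are active at a time, so the total signal is at most $(10\ell+2)+(2\ell-1)=D$. □

**Definition 6** *(Game machine).* A game machine is a Turing machine with a read-only input and two binary work tapes of prescribed lengths. The work tapes are initially zero, and the heads can detect their ends. Besides deterministic, accepting and rejecting states, it has *choice* states and *coin* states, in which a player or a fair coin selects one of two successors. Its *value* is the maximum probability of acceptance.

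**Lemma 4.** *For every game machine $\Gamma$ there is a constant $c$ with the following property. Let $k'\ge1$, $2^b\ge|x|+2$ and $Q=2^{b+1}$. Suppose that on input $x$, with tapes of $k'b$ and $b$ cells, every play of $\Gamma$ halts within $T$ steps. In time polynomial in $k'$ and $Q$, one can build a ring program such that:*

1. *it has $k'+7$ rings of length at most $Q$, which depend only on $x$, $k'$ and $b$;*
2. *it has at most $c$ symbols and at most $ck'$ nodes and instructions;*
3. *it is safe if the value of $\Gamma$ is $1$, and $(c(T+k')Q^2,\,p)$-unsafe if the value is at most $1-p$.*

**Proof.** See Appendix A. □

The usual game for checking $2^m$ steps of a computation stores a time and a tape position, which takes $2m$ bits and would halve our exponent. The next lemma stores both in one $m$-bit word.

**Lemma 5.** *For every deterministic multitape machine $U$ there are a game machine $\Gamma$ and a constant $c$ with the following property. On input $x$, with tapes of $m\ge2$ and at least $c\log m$ cells, every play of $\Gamma$ halts. Its value is $1$ if and only if $U$ accepts $x$ within $2^m-1$ steps.*

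**Proof.** See Appendix A. □

### 4.2. Exact solutions

The *threshold problem* asks, given a chain product, a depth $t$ and an integer $\theta$, whether $V_t\le\theta$.

**Theorem 6.** *The following hold even on chain products with $(B^tH)(s_0)=t$.*

1. *The threshold problem is EXPTIME-complete, with $t$ written in unary.*
2. *There are constants $\gamma$ and $t_0$ such that, for every fixed $t\ge t_0$, no deterministic multitape Turing machine solves the threshold problem at depth $t$ in time $O(N^{t-\gamma\log t})$.*

**Proof.** Apply Lemma 5 with $m=k'b$, then Lemma 4, Lemma 3 and Theorem 2. Put $k=k'+7$. The resulting chain product has $V_t=2t-k$ if $U$ accepts its input within $2^{k'b}-1$ steps, and $V_t>2t-k$ otherwise. We may take $\ell=\lceil\log_2k'\rceil+c_1$, where $c_1$ depends only on $U$. Any depth satisfying

$$t\ge k'+7+6(12\ell+1)\tag{4}$$

can be used.

For item 1, let $U$ decide a language in fewer than $2^{k'}$ steps, where $k'$ is polynomial in the input length $n$. Take $b=\Theta(\log n)$ large enough for Lemmas 4 and 5, and take the least $t$ satisfying (4). The reduction runs in polynomial time. Membership in EXPTIME follows from Proposition 1.

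For item 2, let $U$ be the universal machine, so that $c_1$ is an absolute constant. Let $k'$ be the largest integer satisfying (4). Then $k'\ge t-O(\log t)$. Choose a language $A$ that some machine $M$ decides in time $O(n^{k'-1})$ and that no machine decides in time $O(n^{k'-2})$.

Given $x$ of length $n$, give $U$ the description of $M$ followed by $x$, and put $b=\lceil\log_2n\rceil+1$. The machine $U$ halts within $O(n^{k'-1}\log n)$ steps. For large $n$ this is less than $2^{k'b}$, and $b$ meets the conditions of Lemmas 4 and 5. The finitely many shorter inputs are handled by a table.

Since $t$ is fixed, the chain product has $O(n)$ transitions, so $N=O(n\log n)$. It is built in time $O(n^{c_2})$, where $c_2$ does not depend on $t$. Choose $t_0$ so that $k'\ge c_2+3$. An algorithm with running time $O(N^{k'-3})$ would then decide $A$ in time $O(n^{k'-2})$, a contradiction. □

A multitape machine simulates a logarithmic-cost random access machine with quadratic overhead [4]. Item 2 therefore holds for those machines with half the exponent.

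A planner might try to skip the value and compute only the actions that it executes. This is no easier.

**Corollary 7.** *Given a chain product, a depth $t$ and a non-goal state $s$ of $\mathbb S_{s_0,t}$, finding an optimal action of $\mathbb S_{s_0,t}$ at $s$ is EXPTIME-hard. The time bound of Theorem 6(2) also holds for this task, possibly with larger constants.*

**Proof.** In the reductions above, $U$ halts within the simulated time. Build one ring program for $U$ and one for $U$ with acceptance and rejection exchanged, on the same rings. Join them by a new initial node with two instructions on the one-cell ring of Appendix A, one leading to each program. Exactly one of the two programs is safe. The other is $(T,p)$-unsafe for some $T$ and $p>0$.

Let $s$ represent a $q_0$-configuration, with every chain at its position. Advancing the instruction component that leads to the safe program allows zero overshoot. If any other chain fires, the overshoot is positive with positive probability: by Claim A if the component is not enabled, and by Claim B if it is. By (2), the optimal action at $s$ is unique, and it reveals whether $U$ accepts. □

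### 4.3. $\epsilon$-consistent solutions

The gap between the two cases of Theorem 6 may be doubly exponentially small. In the experiments of [21], the solver stops at an $\epsilon$-consistent value function. Making audits rare gives a gap large enough to cover this case.

**Theorem 8.** *Given a chain product, a depth $t$ in unary and an integer $\theta<2t$, it is PSPACE-hard to distinguish $V_t=\theta$ from $V_t\ge\theta+t^{-2}$.*

**Proof.** A public-coin verifier is a game machine whose player supplies the prover's messages. So every language in PSPACE has a polynomial-time game machine with value $1$ on members and at most $1/2$ on nonmembers. Apply Lemmas 4 and 3 with polynomial $k'$ and logarithmic $b$. The network is either safe or $(T,1/2)$-unsafe, for a known polynomial $T$.

Apply Theorem 2 with $L=6DT$ and put $\theta=2t-k$. Then $\eta=1/(2T)$ and $(1-\eta)^T\ge1/2$. The gap is at least $1/(16T^2)$, which exceeds $t^{-2}$ because $t\ge6T$. □

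**Corollary 9.** *For chain products, with $t$ in unary and $\epsilon=1/(4t^3)$, it is PSPACE-hard to output the value at $s_0$ of an admissible $\epsilon$-consistent value function of $\mathbb S_{s_0,t}$.*

**Proof.** Let $V$ be such a function. Its greedy policy is proper, and $V(s)\ge1-\epsilon+E[V(s')]$ at every non-goal state $s$ that this policy reaches. Summing along a run gives
$$(1-\epsilon)V_t\le V(s_0)\le V_t .$$
In the first case of Theorem 8, $V(s_0)\le\theta$. In the second, $V(s_0)\ge\theta+t^{-2}-2t\epsilon=\theta+t^{-2}/2$. □

By scaling, the corollary also holds for any fixed $\epsilon$, such as the value $10^{-4}$ used in [21], if every action costs $4t^3\epsilon$.

## 5. Bounds that dominate the short-sighted value

On a chain product, one can avoid computing $V_t$ by using the better bound $V^*(s_0)$. We now show that no such shortcut exists for general compact descriptions.

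A *factored SSP* has finite-domain variables and a conjunctive goal. Each action has a conjunctive precondition, a cost, and an explicit list of outcomes, each consisting of a probability and a partial assignment. With input length $N$, its short-sighted SSP again has $O(N^t)$ states. Its dead ends are *avoidable* if $V^*(s_0)$ is finite.

**Theorem 10.** *There is a constant $t_0$ such that, for all fixed integers $t\ge t_0$ and $\alpha\ge1$, no deterministic multitape Turing machine with running time $O(N^{t-12})$ outputs a number in $[V_t/\alpha,\,V^*(s_0)]$ for every factored SSP whose dead ends are avoidable. For $\alpha=1$, this holds even for SSPs without dead ends.*

**Proof.** Take the ring program from the proof of Theorem 6(2), now with $k'=t-9$. It has $k=t-2$ rings. Use one variable for each pointer and a *mode* variable. The modes are $\mathit{setup}_1,\dots,\mathit{setup}_k$, $\mathit{ready}$, the nodes of the program, and $\mathit{done}$. The initial mode is $\mathit{setup}_1$, and the goal is mode $\mathit{done}$. Put $J=\alpha(k+3)$. The actions are as follows.

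- In mode $\mathit{setup}_j$, an action of cost $1$ sets pointer $j$ uniformly at random. It passes to the next setup mode, or to $\mathit{ready}$ if $j=k$.
- In mode $\mathit{ready}$, an action of cost $1$ sets the mode to $q_0$. There are also *jumps* of cost $J$ to each node and to $\mathit{done}$.
- For each instruction and each cell on which it is executable, there is an action of cost $1$. With probability $1/2$ it sets the mode to $\mathit{done}$, and otherwise it executes the instruction.

Every reachable state is within distance $k+1<t$ of $s_0$. So there are no artificial goals, and $V_t=V^*(s_0)$. The jump to $\mathit{done}$ avoids all dead ends.

If the program is safe, then $V^*(s_0)=k+3$. If it is unsafe, then starting it leads to a dead end with positive probability under every policy. In that case $V^*(s_0)=k+J>\alpha(k+3)$. Any number in the stated interval separates the two cases. As $N=O(n\log n)$, the argument of Theorem 6 rules out time $O(N^{k'-3})=O(N^{t-12})$.

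For $\alpha=1$, also allow the jump to $\mathit{done}$ from every node. This removes the dead ends. From $q_0$, a policy that uses such a jump with probability $\rho$ has expected cost $2(1-\rho)+J\rho$. Hence $V_t=V^*(s_0)$ equals $k+3$ if the program is safe and is larger if it is unsafe. □

## 6. Conclusion

The short-sighted value lies between the look-ahead value and the optimal value, but it can be much harder to compute than either. On our chain products, both outer terms of (1) are computable in polynomial time, while the exact threshold problem for the middle term is EXPTIME-complete. For large fixed depth, no exact solver or pruning method running on a deterministic multitape machine can bring the worst-case cost of a call below $N^{t-O(\log t)}$. Stopping at an admissible $\epsilon$-consistent solution, for inverse-polynomial $\epsilon$, still leaves a PSPACE-hard task when $t$ is part of the input.

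These are worst-case results on constructed instances, each tuned to its depth. They do not conflict with the good empirical performance reported in [21], and they give no useful bound at small depths.

Two gaps remain. We do not know whether the $O(\log t)$ loss in Theorem 6 can be reduced to a constant, as in Theorem 10. Also, our exponent matches the bound on the number of states, whereas linear programming takes time polynomial in that number. The exact constant in the exponent of the running time is therefore open.

## Appendix A. Proof of Lemmas 4 and 5

**Proof of Lemma 4.** We use $k'+4$ counter rings, an input ring and a clock ring, all of length $Q$, and one ring with a single cell.

*Moving pointers.* With one instruction per symbol, a program can advance a ring and branch on the symbol that it passes. It can therefore bring an unknown pointer to a known cell by advancing it past a unique mark.

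The clock is the word $0^{Q-1}1$ and rests at its first cell. To move another ring back by one cell, advance the clock repeatedly. After each $0$ passed, advance the other ring, and stop when the $1$ is passed. The other ring has then advanced $Q-1$ cells, and the clock is at rest again.

The input ring holds $x$ between end markers, followed by padding. It now serves as a two-way input tape.

*Counters and stacks.* A counter ring has cells $0,\dots,Q-1$, with distinct marks on cells $2^b-1$ and $Q-1$. Its value is the position of its pointer. It can be set to $0$ or $2^b$, incremented, decremented and tested for zero, each in $O(Q)$ steps.

A stack of at most $b$ bits is stored as the number whose binary expansion is $1$ followed by the bits from bottom to top. Pushing and popping are done by doubling and halving through one scratch counter. These operations, the emptiness test, and the exchange of two stacks each take $O(Q^2)$ steps and a constant number of nodes.

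*Work tapes.* Cut the first tape into $k'$ blocks of $b$ cells, and use stacks $A_1,\dots,A_{k'},R$. Suppose that the head is in block $i$.

- A block $j<i$ is stored in $A_j$ with its rightmost cell on top.
- A block $j>i$ is stored in $A_j$ with its leftmost cell on top.
- The cells of block $i$ to the left of the head are in $A_i$, with the rightmost on top. Its other cells are in $R$, with the scanned cell on top.

To move right, pop $R$ and push the bit onto $A_i$. If $R$ is then empty, exchange it with $A_{i+1}$ and increase $i$. To move left when $A_i$ is empty, first exchange $A_i$ with $R$ and decrease $i$. In either case, finish the left move by popping $A_i$ and pushing the bit onto $R$. The second tape is a single block and uses two more stacks. With the scratch counter, this makes $k'+4$ counters.

*The program.* It first initializes all rings, using $O(k')$ nodes and $O(k'Q)$ steps. After that, a node records the state of $\Gamma$, the index $i$, and a place in a subroutine of constant size. Choices and coins are instructions on the one-cell ring. Accepting nodes loop forever on that ring, and rejecting nodes have no instructions. A parity bit, flipped by every instruction, ensures that the next node differs from the current one.

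Except at choices and at rejection, exactly one instruction is executable. Strategies for the program thus correspond to strategies for $\Gamma$, and the program gets stuck exactly when $\Gamma$ rejects. Each step of $\Gamma$ takes $O(Q^2)$ steps. Since plays have bounded length, value $1$ means that some strategy is accepted for all outcomes of the coins. The lemma follows. □

**Proof of Lemma 5.** We use the convention that the tapes of $U$ are one-way infinite, that the heads start at cell $0$, and that a halting configuration repeats forever. For a given tape, let $P(\tau)$ be the head position at time $\tau$, and put $P_j(\tau)=\lfloor P(\tau)/2^j\rfloor$. For $0\le\tau<2^m$, define the following quantities, the last three separately for each tape.

- $\mathrm{state}(\tau)$ is the state of $U$.
- $\mathrm{bit}_j(\tau)=P_j(\tau)\bmod2$, for $0\le j\le m$.
- $\mathrm{carry}_j(\tau)=P_j(\tau)-P_j(\tau-1)\in\{-1,0,1\}$, for $0\le j\le m$ and $\tau\ge1$.
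- $\mathrm{cell}_j(\tau,d,r)$ is the symbol at time $\tau$ in cell $2^j(P_j(\tau)+d)+r$, where negative cells are blank. We require $0\le j<m$, $2^j\mid\tau$, $0\le r<2^j$ and $|d|\le5$. We allow $|d|=5$ only if $2^{j+1}\mid\tau$.

Each quantity takes values in a fixed finite set. It is named by $O(\log m)$ bits together with an $m$-bit *address*. The address is $\tau$ for the first three kinds and $\tau+r$ for the last. In the last case, the low $j$ bits hold $r$ and the other bits hold $\tau/2^j$.

*Recurrences.* Let $\tau\ge1$. The values $\mathrm{state}(\tau)$ and $\mathrm{carry}_0(\tau)$, and the symbols written in step $\tau$, are determined by $\mathrm{state}(\tau-1)$ and the scanned symbols $\mathrm{cell}_0(\tau-1,0,0)$ of all tapes. Moreover,
$$\mathrm{bit}_j(\tau)=\big(\mathrm{bit}_j(\tau-1)+\mathrm{carry}_j(\tau)\big)\bmod2,$$
$$\mathrm{carry}_{j+1}(\tau)=\big\lfloor\big(\mathrm{bit}_j(\tau-1)+\mathrm{carry}_j(\tau)\big)/2\big\rfloor .$$
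For $\mathrm{cell}_j(\tau,d,r)$ there are four cases. The second and third follow from $P_j=2P_{j+1}+\mathrm{bit}_j$.

1. *$|d|\le1$ and $j=0$.* Put $d'=d+\mathrm{carry}_0(\tau)$. The value is the symbol written in step $\tau$ if $d'=0$, and $\mathrm{cell}_0(\tau-1,d',0)$ otherwise.
2. *$|d|\le1$ and $j>0$.* Write $r=\beta2^{j-1}+r'$ with $\beta\in\{0,1\}$ and $0\le r'<2^{j-1}$. Put $d'=2d+\beta-\mathrm{bit}_{j-1}(\tau)$. The value is $\mathrm{cell}_{j-1}(\tau,d',r')$, and $|d'|\le3$.
3. *$|d|\ge4$ and $2^{j+1}\mid\tau$.* Write $d+\mathrm{bit}_j(\tau)=2d'+\beta$ with $\beta\in\{0,1\}$. The value is $\mathrm{cell}_{j+1}(\tau,d',r+\beta2^j)$. Here $2\le|d'|\le3$, and $j+1<m$ because $0<\tau<2^m$.
4. *Otherwise.* Now $2\le|d|\le4$, so the cell is more than $2^j$ away from $P(\tau)$. It was therefore not written in the last $2^j$ steps. The value is $\mathrm{cell}_j(\tau-2^j,d+e,r)$, where $e=P_j(\tau)-P_j(\tau-2^j)\in\{-1,0,1\}$. Bits $j$ and $j+1$ at the two times determine $e$ modulo $4$, and hence $e$. If $|d+e|=5$, then $|d|=4$ and $\tau/2^j$ is odd, so $2^{j+1}\mid\tau-2^j$, as required.

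Each recurrence refers to a bounded number of quantities. Their addresses are obtained from the current address by changing one bit, clearing low bits, or subtracting a power of two. All these operations can be done in place, with $O(\log m)$ cells on the second tape.

*The game.* The machine holds a claim that a named quantity has a certain value. The first claim is that $\mathrm{state}(2^m-1)$ is the accepting state.

If $\tau=0$, the machine checks the claim directly and accepts or rejects. To find the initial content of cell $2^jd+r$ for $d\ge0$, it counts the pair $(d,r)$ down in place while moving its input head.

If $\tau\ge1$, the player announces the values of the quantities in the recurrence. The announced bits and carries determine which cell quantity, if any, is meant. The machine rejects unless the announcements are in range, including the resulting $e$, and yield the claimed value. Otherwise it uses coins to select one announcement, each with positive probability, as the new claim.

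Every play halts, whatever is announced. Indeed, $\tau$ never increases. While $\tau$ is fixed, a bit leads only to a carry, and a carry leads only to a carry of lower index. Case 3 cannot follow case 2 or case 3, case 2 lowers $j$, and cases 1 and 4 lead only to bits, carries or earlier times.

If the first claim is true, a truthful player is always accepted. If a claim is false and the machine does not reject, then some announcement is false, and it is selected with positive probability. A false first claim is therefore rejected with positive probability under every strategy. The game tree is finite, so its value is then less than $1$. □
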